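\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Fast Near-Optimal Assignment on Rings\\ Needs Quadratically Many Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the balanced color assignment problem, $n$ agents on a ring hold items of
$m\ge n$ colors and must divide the colors evenly while moving as few items as
possible. De Marco, Leoncini and Montangero obtained constant approximation
ratios with $O(mn)$ messages, for $m$ polynomial in $n$. We prove a limit on
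improving ratio, time and messages together. For
$n^{-1/200}\le\eps\le10^{-3}$, every algorithm that finds a
$(1+\eps)$-approximation within $n/(2000\eps)$ time units needs $\Omega(n^2)$
messages of $O(\log n)$ bits. The hidden constant is independent of $\eps$, and
the bound holds for randomized synchronous algorithms on unweighted instances.
For $m=n$, fixed $\eps$ and polynomially many items, both quantities have the
right order: $O(n^2)$ messages suffice in time $O(n)$, and a randomized
algorithm uses $o(n^2)$ messages in time $O(n/\eps)$.
The lower bound comes from a trade-off for two-party pointer chasing. Carrying
one bit through $L\le N^{1/100}$ permutations of $N$ points, correctly for two
thirds of the starting points, takes $LN$ bits in $L$ rounds but
$\Omega(LN\log N)$ bits in $0.99L$ rounds.

\medskip\noindent
{\bf keywords:} distributed computing; ring; matching; lower bounds; pointer
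chasing.
\end{abstract}

\section{Introduction}

We study a problem of De Marco, Leoncini and Montangero~\cite{DLM}. There are
$n$ agents $a_0,\dots,a_{n-1}$ on a ring and $m\ge n$ colors. Agent $a_i$
starts with $Q_{j,i}$ items of color $j$, and $p=\max_{j,i}Q_{j,i}$. Each color
must be given to one agent, who then collects all items of that color.

\begin{definition}[Balanced Coloring]
A Balanced Coloring is a map $\pi$ from colors to agents under which every
agent receives $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$ colors. Its cost is
$Cost(\pi)=\sum_j\sum_{i\ne\pi(j)}Q_{j,i}$. The least cost is denoted by $\OPT$.
\end{definition}

\begin{definition}[Approximate assignment]
An algorithm finds a $(1+\eps)$-approximation in time $T$ if, on every input,
the following holds with probability at least $2/3$. By time $T$ each agent has
output its own set of colors, and these sets form a Balanced Coloring of cost
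at most $(1+\eps)\OPT$.
\end{definition}

\paragraph{Motivations.}
For $m$ polynomial in $n$, the synchronous algorithm of~\cite{DLM} has ratio
$3$, takes $O(n\log p)$ time and sends $O(mn)$ messages. A slower variant has
ratio $2+\eps$. The accompanying $\Omega(mn)$ lower bound concerns exact
solutions, so it leaves room for an approximation algorithm that is more
accurate, at least as fast, and cheaper in messages.

The figure $mn$ has a simple meaning. It is the cost of sending one
\emph{name} per color around the ring. An algorithm with $o(mn)$ messages can
still circulate a few bits per color, but it cannot announce who holds what.
We show that, when $m=O(n)$, such an algorithm has to discover long chains of
competing agents essentially one link per trip around the ring.

\paragraph{The model.}
We use the model of~\cite{DLM}. Agents have distinct identifiers, know $n$ and
the set of colors, and talk only to their two neighbors. A message crosses a
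link in one time unit. A message of $\ell\ge1$ bits counts as
$\Theta(\lceil\ell/\log n\rceil)$ \emph{basic messages}, and message complexity
is the number of basic messages. Local computation is free.

The lower bound is proved for synchronous rings, even with shared random bits
and known positions. It applies to asynchronous rings because all delays may
equal one unit. Our algorithms work on both kinds of ring.

\paragraph{Outline of the results.}
Section~\ref{related} discusses earlier work. Section~\ref{lower} proves the
main result, Theorem~\ref{main}: for $n^{-1/200}\le\eps\le10^{-3}$, a
$(1+\eps)$-approximation in time $n/(2000\eps)$ requires $\Omega(n^2)$
messages, already for $p=1$. When $m=n$, each agent of a hard instance holds at
most two items. A fast algorithm is then no cheaper, up to an absolute
constant, than shipping the whole input to one agent.

Sections~\ref{alg} and~\ref{approx} show that the theorem is tight when $m=n$,
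$\eps$ is fixed and $p$ is polynomial in $n$. For an absolute constant $C$ and
small $\eps$, the message complexity of randomized $(1+\eps)$-approximation in
time $T$ is then
\[
\Theta(n^2)\quad\text{if } Cn\le T\le\frac{n}{2000\eps},
\qquad\qquad
o(n^2)\quad\text{if } T\ge \frac{Cn}{\eps}.
\]
The constants in the two message upper bounds depend on $\eps$. The lower bound
holds for all $m\ge n$, but we do not claim that it is tight when $m/n$ is
unbounded.

\section{Related problems and earlier bounds}\label{related}

\paragraph{Assignment on rings.}
The problem was extended to general networks in~\cite{DLMM}. We know of no
earlier trade-off that bounds its time and message complexity from below. Some
limit on time is needed in any quadratic bound for synchronous rings, including
the one stated in~\cite{DLM}. Indeed, a string can be encoded in the delay
between two messages, so $O(n)$ messages after leader election solve the
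problem exactly if time is free.

New instances are needed as well. In those used in~\cite{DLM}, the agents form
independent pairs. If the weights are bounded, circulating $O(1)$ bits per
color solves them in $O(n)$ time with $O(mn/\log n)$ messages.

\paragraph{Matching.}
For $m=n$ an optimal coloring is a maximum weight bipartite matching. Blikstad
et al.~\cite{BBEMN} find a maximum matching with $O(n\log^2n)$ bits of
two-party communication, and ask for tight bounds when rounds are limited.
Guruswami and Onak~\cite{GO} prove bounds of the form
$n^{1+\Omega(1/r)}/r^{O(1)}$ for exact matching in $r$ passes. Such bounds do
not carry over to approximating our objective: in an unweighted instance with
$\omega(n)$ items, every Balanced Coloring has ratio $1+o(1)$. Assadi and
N~\cite{AN} show that estimating the matching size within $1+\eps$ takes
$\Omega(1/\eps)$ streaming passes, but only for $n^{o(1)}$ space. On the
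algorithmic side, auctions need $O(1/\eps^2)$ passes without
weights~\cite{ALT}, and a larger power of $1/\eps$ with weights~\cite{LKK}.

\paragraph{Pointer chasing.}
The classical problem follows $L$ pointers on $N$ points from a single
start~\cite{NW,PRV,MYZ}. Ponzio, Radhakrishnan and Venkatesh~\cite{PRV} found
that its one-bit version becomes superlinear when the number of rounds is
halved. Radhakrishnan, Reddy and Venkat~\cite{RRV} prove $\Omega(N\log N)$ for
two rounds. Zhang~\cite{Z} shows that, for permutations, a single start can be
followed in $O(\sqrt L)$ rounds with $O(LN\log\log N)$ bits, and introduces a
composed variant in order to study graph connectivity. These are the closest
results we know to Theorem~\ref{chase}. That theorem concerns a guess that is
right for most starts at once. It allows polynomially many rounds and charges
$\Omega(N\log N)$ bits per round saved, up to an additive $O(LN)$.

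\section{Lower bound on message complexity}\label{lower}

We first describe the instances, then prove the two-party bound, and finally
transfer it to the ring.

Let $N$ be even, and let $\chi:[N]\to\{-1,+1\}$ be a fixed function taking each
value $N/2$ times. For permutations $\sigma=(\sigma_1,\dots,\sigma_L)$ of
$[N]$, the \emph{sign} of a start $x\in[N]$ is
$\chi(\sigma_L\circ\dots\circ\sigma_1(x))$.

\subsection{The instances}

Assume $(L+1)N\le n/2$. The instance $\mathcal I(\sigma)$ has \emph{path
colors} $(i,x)$, for $0\le i\le L$ and $x\in[N]$. It has the following
$(L+1)N$ \emph{path agents}, each holding one item of each color listed.
\begin{itemize}
\item For $1\le i\le L$ and $x\in[N]$, a \emph{link} of layer $i$ holds
$(i-1,x)$ and $(i,\sigma_i(x))$.
\item For $y\in[N/2]$, a \emph{head} holds $(0,2y-1)$ and $(0,2y)$.
\item For each $x$ with $\chi(x)=-1$, a \emph{tail} holds $(L,x)$.
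\end{itemize}
The other agents are \emph{fillers}. Give each agent a nominal quota,
$\lfloor m/n\rfloor$ or $\lceil m/n\rceil$, so that the quotas sum to $m$ and
all path agents have the same quota $K$. This is possible because one of the
two values is needed at least $n/2$ times. The remaining colors are
\emph{private} and have one item each. A path agent holds $K-1$ of them, and a
filler holds as many as its quota. A solution need not respect the nominal
quotas.

The path agents and path colors form $N/2$ components. Each is a path with one
head and $2L+2$ colors. Call a component \emph{mixed} if it has exactly one
tail, that is, if the two starts of its head have different signs. A mixed
component has a unique perfect matching between agents and colors they hold.
Working back from the tail, we see that it gives the head the start of sign
$+1$.

From the outputs of the heads we define a \emph{guess}
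$g:[N]\to\{-1,+1\}$. If head $y$ receives $(0,2y-1)$, put $g(2y-1)=+1$ and
$g(2y)=-1$. In all other cases put the opposite values. A mixed component is
\emph{wrong} if $g$ disagrees with the signs of its starts.

\begin{example}
Let $N=2$, $L=1$, $\chi(1)=+1$ and $\chi(2)=-1$. If $\sigma_1$ is the identity,
the tail takes $(1,2)$, a link takes $(0,2)$, and the head takes $(0,1)$. If
$\sigma_1$ is the transposition, the head holds the same items but must take
$(0,2)$.
\end{example}

\begin{lemma}\label{instance}
On $\mathcal I(\sigma)$ we have $\OPT\le(L+1)N$. A Balanced Coloring with $w$
wrong components costs at least $\OPT+w$.
\end{lemma}

\begin{proof}
Call a color \emph{misplaced} if its recipient holds no item of it. Exactly
$(L+1)N-N/2$ colors have two items and all others have one. So the cost is
$(L+1)N-N/2$ plus the number of misplaced colors.

There are as many tails as components. Hence the number $z\le N/4$ of
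components with two tails equals the number with none. Take a maximum matching
in every component and leave the private colors in place. Then give the $z$
unmatched colors to the $z$ unmatched agents. This misplaces at most $z$
colors. It remains to show that every Balanced Coloring misplaces at least
$z+w$.

Suppose $K=\lfloor m/n\rfloor$. Every path agent receives at least $K$ colors,
so it receives a misplaced color or a path color that it holds. A component
with two tails has more agents than path colors, so one of its agents receives
a misplaced color. If no agent of a mixed component receives one, the component
is perfectly matched and is not wrong.

Suppose $K=\lceil m/n\rceil$. Count the private colors of a path agent as part
of its component. A component without tails has more colors than its agents can
receive, so one of them is misplaced. If no color of a mixed component is
misplaced, each of its agents has room for only one path color. Again the
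component is perfectly matched and is not wrong.
\end{proof}

\subsection{Following all pointers at once}

Let $\sigma_1,\dots,\sigma_L$ be independent and uniform. Alice holds those of
odd index and Bob those of even index. In a deterministic $r$-round protocol
they alternately send messages $M_1,\dots,M_r$, beginning with the holder of
$\sigma_L$. The transcript $M$ determines a guess $g:[N]\to\{-1,+1\}$. The
\emph{advantage} of the protocol is the expectation of $g(x)$ times the sign of
$x$, for uniform $x$.

With $L$ rounds, the players can pull $\chi$ back one layer at a time, using
$N$ bits per round. With $2\le r<L$ rounds, the first speaker can add the
$\lceil(L-r)/2\rceil$ permutations $\sigma_{L-2},\sigma_{L-4},\dots$ to the
first message. This costs $O(LN+(L-r)N\log N)$ bits in all.

For the lower bound we follow a random walk through the layers. We maintain a
prefix of it that reveals almost nothing about the final sign. Before each
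message, we shorten the prefix so that it stops at a pointer that the speaker
cannot predict. A protocol may disclose a constant fraction of all pointers, so
we cannot hope that all pointers of the walk are unpredictable. Instead we show
that the prefix can skip over the predictable ones, and that they are few.

Throughout, $1\le r<L\le N^{1/100}$, $N$ exceeds a sufficiently large absolute
constant, and entropies use natural logarithms. Put
\[
s=\lfloor\sqrt N\rfloor,\qquad D=N^{1/16}.
\]

\paragraph{Revealed walks.}
For $v=(v_0,\dots,v_L)\in[N]^{L+1}$, let $\mathcal E_i(v)$ be the event
$\sigma_i(v_{i-1})=v_i$. The sequence is a \emph{walk} if all these events
hold. A \emph{fresh walk} has a uniform start, independent of everything else.
Let $V,W_1,\dots,W_s$ be fresh walks, let $J$ be independent and uniform in
$\{0,\dots,s-1\}$, and put
\[
G_t=(J,W_1,\dots,W_J,M_1,\dots,M_t).
\]
These walks occur only in the analysis. Revealing a random number of samples to
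remove correlations is the pinning technique of Montanari~\cite{Mo} and
Raghavendra and Tan~\cite{RT}.

Let $G$ consist of an initial part of the transcript, pieces of fresh walks
other than $V$, and possibly $J$. Given $G$, the pair of inputs is uniform on a
product set. Thus:
\begin{itemize}
\item[(F1)] The inputs of Alice and Bob are independent given $G$.
\item[(F2)] The input of the receiver of $M_t$ has the same law given $G_t$ as
given $G_{t-1}$.
\end{itemize}

\paragraph{Scores.}
For an interval $I=[a,b]\subseteq[1,L]$ write $v_I=(v_{a-1},\dots,v_b)$. For
$i\in I$ and a fixed sequence $v$, define the \emph{score}
\[
\rho_G(i,I;v)=N\cdot\Pr\bigl[\mathcal E_i(v)\bigm| G,\ \mathcal E_j(v)
\text{ for all } j\in I\setminus\{i\}\text{ with } j\equiv i \!\!\pmod 2\bigr].
\]
It is $0$ if the condition has probability zero. We write $\rho_t$ for
$\rho_{G_t}$, and we omit $v$ when this function is evaluated at $v=V$.

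Let $V^i=(V_0,\dots,V_{i-1},V'_i,\dots,V'_L)$, where $V'$ is a new fresh walk.
Let $X$ be the input of the player who does not hold $\sigma_i$. Then
\begin{align*}
\Pr[V_I=v_I\mid G,X]&=N^{-1}\Pr[\mathcal E_j(v)\text{ for all }j\in I\mid G,X],\\
\Pr[V^i_I=v_I\mid G,X]&=N^{-2}\Pr[\mathcal E_j(v)\text{ for all }
j\in I\setminus\{i\}\mid G,X].
\end{align*}
Dividing and using (F1) gives a third fact.
\begin{itemize}
\item[(F3)] The score $\rho_G(i,I;\cdot)$ is the likelihood ratio of the law of
$(G,X,V_I)$ with respect to that of $(G,X,V^i_I)$. The same holds with $X$
omitted.
\end{itemize}

We use the following standard estimate.

\begin{lemma}\label{ratio}
Let $\rho'$ be the likelihood ratio of a law $P$ with respect to a law $P'$ on
a finite set. Let $\rho$ be the likelihood ratio of their images under some
map. Under $P$ we have $\E\ln\rho\le\E\ln\rho'$ and, for $\lambda\ge2$,
\[
\Pr[\rho>\lambda\rho']\le\frac1\lambda,\qquad
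\Pr[\rho'>\lambda\rho]\le\frac{4(\E\ln\rho'-\E\ln\rho)}{\ln\lambda}.
\]
A constant map gives the case $\rho=1$.
\end{lemma}

\begin{proof}
We have $\E_P[\rho/\rho']\le\E_{P'}[\rho]=1$, which gives the first tail bound.
The function $\ln x+1/x-1$ is nonnegative, and it is at least
$(\ln\lambda)/4$ for $x>\lambda$. Its mean at $x=\rho'/\rho$ is at most
$\E\ln\rho'-\E\ln\rho$. The other two claims follow.
\end{proof}

The next lemma says that an unpredictable pointer of one player shields the
pointers of the other player from everything beyond it. Let $\mathcal S$ be the
event that $V_0$ is not the start of any of $W_1,\dots,W_J$ and that
\begin{equation}\label{shield}
\rho_t(i,I)\le4D\quad\Longrightarrow\quad\rho_t(k,I)\le2\rho_t(k,I')
\end{equation}
for all $0\le t\le r$, all intervals $I$, and all $i,k\in I$ of different
parity. Here $I'$ is the component of $I\setminus\{i\}$ that contains $k$.

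\begin{lemma}\label{shielding}
$\Pr[\mathcal S]\ge1-N^{-1/3}$.
\end{lemma}

\begin{proof}
Fix $t,I,i,k$. By (F3), the probability that \eqref{shield} fails is at most
\begin{equation}\label{cut}
4D\cdot\Pr\bigl[\rho_t(k,I;V^i)>2\rho_t(k,I';V^i)\bigr].
\end{equation}
The sequence $V^i_I$ consists of pieces of two fresh walks. Name the walks so
that the piece on $I'$ comes from $V$, and call the other piece $Y$. The score
of $k$ does not involve $\mathcal E_i$, because $i$ and $k$ have different
parity. So (F1) gives
\[
\rho_t(k,I;V^i)=\rho_{(G_t,Y)}(k,I'),\qquad
\rho_t(k,I';V^i)=\rho_{G_t}(k,I').
\]
Let $d(G)=\E\ln\rho_G(k,I')$. By (F3) and Lemma~\ref{ratio}, this quantity lies
in $[0,\ln N]$ and cannot decrease when information is added to $G$. Put
$d_j=d(M_1,\dots,M_t,W_1,\dots,W_j)$. Since $Y$ is part of one more fresh walk,
\[
d(G_t,Y)-d(G_t)\le\frac1s\sum_{j=0}^{s-1}(d_{j+1}-d_j)\le\frac{\ln N}{s}.
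\]
By Lemma~\ref{ratio}, \eqref{cut} is $O(D\ln N/s)$. There are at most $L^5$
choices of $t,I,i,k$. Hence $\mathcal S$ fails with probability at most
$s/N+O(L^5D\ln N/s)\le N^{-1/3}$.
\end{proof}

Call a position $i$ \emph{left-good} if $\rho_t(i,[a,i])\le D$ for all $t\le r$
and $a\le i$. Call it \emph{right-good} if $\rho_t(i,[i,b])\le D$ for all
$t\le r$ and $b\ge i$. A position $i\in[1,L-1]$ is a \emph{barrier} if $i$ is
left-good and $i+1$ is right-good. Let $B$ be the number of positions in
$[1,L-1]$ that are not barriers.

\begin{lemma}\label{count}
$\E B=O\bigl((L+H(M)/N)/\ln N\bigr)$.
\end{lemma}

\begin{proof}
Let $u_k$ be the entropy of the walk from $x$, given $M$ and the walks from the
starts in $S$, averaged over all sets $S$ of size $k$ and all $x\notin S$. The
sequence $u_k$ is nonincreasing and is at most $L\ln N$. By the chain rule,
\[
sL\ln N+Nu_s\ \ge\ \sum_{k=0}^{N-1}u_k=H(\sigma\mid M)\ \ge\ LN(\ln N-1)-H(M).
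\]
The starts of the revealed walks are independent of $\sigma$, and $V_0$ avoids
them with probability at least $1-s/N$. Therefore
\[
H(V\mid G_r,V_0)\ge(1-s/N)u_s\ge L\ln N-2L-H(M)/N.
\]
Put $\lambda_i=\rho_r(i,[1,i])$. This is $N$ times the conditional probability
of the observed value of $V_i$, given $G_r,V_0,\dots,V_{i-1}$. Thus
\[
\sum_{i=1}^L\E\ln\lambda_i=L\ln N-H(V\mid G_r,V_0)\le2L+H(M)/N.
\]
If $i$ is not left-good, then $\lambda_i>\sqrt D$, or
$\rho_t(i,[a,i])>\sqrt D\,\lambda_i$ for some $t$ and $a$. The pair
$(G_t,V_{[a,i]})$ is a function of $(G_r,V_{[1,i]})$, so Lemma~\ref{ratio}
applies to both events. The expected number of positions that are not left-good
is therefore at most
\[
\frac{4(2L+H(M)/N)}{\ln\sqrt D}+\frac{L^3}{\sqrt D}.
\]
This has the required order, since $L^2/\sqrt D\le N^{-1/100}$.

Both $V_0$ and $V_L$ are uniform given $G_r$, so
$H(V\mid G_r,V_L)=H(V\mid G_r,V_0)$. Reading the walk backwards gives the same
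bound for the positions that are not right-good.
\end{proof}

Each pointer of a barrier is, by definition, unpredictable from one side. The
two pointers protect each other from the other side.

\begin{lemma}\label{barrier}
On $\mathcal S$, if $i$ is a barrier, then $\rho_t(i,I)\le2D$ and
$\rho_t(i+1,I)\le2D$ for all $t\le r$ and all intervals $I\supseteq\{i,i+1\}$.
\end{lemma}

\begin{proof}
We use induction on $|I|$. For $I=\{i,i+1\}$, each score equals the score in a
one-element interval and is at most $D$.

Now extend $I$ by one position. One of $i,i+1$ differs in parity from the new
position, so its score is unchanged and is at most $2D$. Apply \eqref{shield}
with this pointer as the shield. The score of the other pointer is at most
twice its score on its own side of the barrier. That score is at most $D$.
\end{proof}

We can now define the shrinking prefix. Let $b_0=L$. For $1\le t\le r$, the
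\emph{candidates} of round $t$ are the positions $1\le k<b_{t-1}$ with
$k\equiv L-t\pmod 2$. Their permutations belong to the receiver of $M_t$. Let
$b_t$ be the largest candidate $k$ with
\[
\rho_{t-1}(k,[1,b_{t-1}-1])\le2D,
\]
and let $b_t=0$ if there is none. Put
\[
U_t=(G_t,\,b_t,\,V_0,\dots,V_{b_t-1}).
\]
Note that $b_t$ is a function of $U_{t-1}$, and also a function of
$(G_{t-1},V)$.

\begin{lemma}\label{retreat}
On $\mathcal S$ the following hold.
\begin{itemize}
\item[(a)] If $t\ge1$ and $b_t>0$, then $\rho_{t-1}(b_t,[1,L])\le4D$.
\item[(b)] If $b_r=0$, then $B\ge(L-r)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $V$ is disjoint from the revealed walks,
$\rho_0(b_0,[1,L])\le N/(N-s)\le4D$. Suppose that
$\rho_{t-1}(b_{t-1},[1,L])\le4D$ and $b_t>0$. The positions $b_{t-1}$ and $b_t$
have different parity, so \eqref{shield} gives
\[
\rho_{t-1}(b_t,[1,L])\le2\rho_{t-1}(b_t,[1,b_{t-1}-1])\le4D.
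\]
By (F2) the left side equals $\rho_t(b_t,[1,L])$, and the induction continues.

(b) Let $q_t$ be the number of candidates of round $t$ that exceed $b_t$. None
of them is a barrier. For the candidate $b_{t-1}-1$ this follows from the
definition of left-good, and for the others from Lemma~\ref{barrier}. These
rejected candidates lie strictly between $b_t$ and $b_{t-1}$, so
$\sum_tq_t\le B$. Moreover $b_t\ge b_{t-1}-1-2q_t$. Hence $b_r\ge L-r-2B$.
\end{proof}

Define the bias of the final sign, given the prefix, by
\[
\beta_t=\max_{\psi}\ \E\bigl[\psi(U_t)\,\one[b_t>0]\,\chi(V_L)\bigr],
\]
where $\psi$ ranges over all functions with values in $[-1,1]$.

\begin{lemma}\label{bias}
$\beta_r=O(N^{-3/100})$.
\end{lemma}

\begin{proof}
If $V_0$ is not a revealed start, then given $U_0$ the point $V_L$ is uniform
among the unrevealed endpoints. Thus $\beta_0\le s/N+s/(N-s)\le3s/N$.

Fix $t\ge1$ and let $X$ be the input of the sender of $M_t$. Fix a position $k$
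of the receiver, put $Z=(V_0,\dots,V_{k-1})$, and let
\[
A_k=\{b_t=k\ \text{ and }\ \rho_{t-1}(k,[1,L])\le4D\}.
\]
This is a condition on $(G_{t-1},V)$, and it makes sense for any sequence $v$
in place of $V$. Define
\[
\varphi(G_{t-1},v)=\one_{A_k}(G_{t-1},v)\,\rho_{t-1}(k,[1,L];v)\,\chi(v_L),
\]
so that $|\varphi|\le4D$. Let
\[
\Phi_k=\E[\varphi(G_{t-1},V^k)\mid\sigma,G_{t-1},Z],\qquad
\bar\Phi_k=\E[\Phi_k\mid G_{t-1},Z].
\]
By (F3), every function $\psi$ of $(G_{t-1},X,Z)$ satisfies
\begin{equation}\label{change}
\E[\psi\,\one_{A_k}\,\chi(V_L)]=\E[\psi\,\Phi_k].
\end{equation}

We claim that $\Phi_k$ is close to $\bar\Phi_k$. Complete $Z$ to $V^k$ in two
ways, using fresh walks $V'$ and $V''$. The variance of $\Phi_k$ given
$(G_{t-1},Z)$ is the conditional covariance of the two resulting values of
$\varphi$. By the inequalities of Pinsker and Jensen,
\[
\E(\Phi_k-\bar\Phi_k)^2\le16D^2\sqrt{2\,\mathrm I(V';V''\mid G_{t-1},Z)},
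\]
where $\mathrm I$ is mutual information. The chain rule gives
\begin{align*}
\mathrm I(V';V''\mid G_{t-1},Z)
&=\frac1s\sum_{j=0}^{s-1}
\mathrm I(V';W_{j+1}\mid M_1,\dots,M_{t-1},Z,W_1,\dots,W_j)\\
&\le\frac{H(V')}{s}\le\frac{(L+1)\ln N}{s}.
\end{align*}
Consequently
$\E|\Phi_k-\bar\Phi_k|\le4D\,(2(L+1)\ln N/s)^{1/4}\le N^{-1/20}$.

On the event $b_t=k$, the variable $U_t$ is a function of $(G_{t-1},X,Z)$. By
Lemmas~\ref{shielding} and~\ref{retreat}(a), the disjoint events $A_k$ cover
$\{b_t>0\}$ up to probability $N^{-1/3}$. So \eqref{change} yields
\[
\beta_t\le N^{-1/3}+\sum_k\E|\Phi_k|
\le N^{-1/3}+LN^{-1/20}+\sum_k\E|\bar\Phi_k|.
\]
Now apply \eqref{change} with $\psi_k=\operatorname{sgn}\bar\Phi_k$, which
depends only on $G_{t-1},V_0,\dots,V_{k-1}$. We get
\[
\sum_k\E|\bar\Phi_k|=\sum_k\E[\psi_k\one_{A_k}\chi(V_L)]
\le N^{-1/3}+\E\Bigl[\chi(V_L)\sum_k\psi_k\one[b_t=k]\Bigr].
\]
The inner sum is a function of $U_{t-1}$, lies in $[-1,1]$, and vanishes when
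$b_{t-1}=0$. The last expectation is thus at most $\beta_{t-1}$. We conclude
that $\beta_t\le\beta_{t-1}+2N^{-1/3}+LN^{-1/20}$. Summing over the $r<L$
rounds proves the lemma.
\end{proof}

\begin{theorem}\label{chase}
There is an absolute constant $C$ such that, for all sufficiently large even
$N$ and all $1\le r<L\le N^{1/100}$, every deterministic $r$-round protocol has
advantage at most
\[
C\cdot\frac{LN+H(M)}{(L-r)\,N\ln N}.
\]
\end{theorem}

\begin{proof}
The advantage is $\E[g(V_0)\chi(V_L)]$. When $b_r>0$, the value $g(V_0)$ is a
function of $U_r$. By Lemmas~\ref{shielding} and~\ref{retreat}(b) and Markov's
inequality, the advantage is at most
\[
\beta_r+\Pr[b_r=0]\le\beta_r+N^{-1/3}+\frac{2\,\E B}{L-r}.
\]
The first two terms on the right are $O(1/\ln N)$ by Lemma~\ref{bias}.
Lemma~\ref{count} bounds the third.
\end{proof}

\subsection{From two players to the ring}

Converting distance in a network into a limit on rounds is a known
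method~\cite{NDP}. Here the two simulated regions overlap, so that only the
traffic across two cuts has to be communicated.

\begin{theorem}\label{main}
There are absolute constants $c>0$ and $n_0$ with the following property. Let
$m\ge n\ge n_0$ and $n^{-1/200}\le\eps\le10^{-3}$. Suppose that a randomized
algorithm finds a $(1+\eps)$-approximation in time $T\le n/(2000\eps)$ on all
instances with $p=1$. Then on one of these instances it sends at least $cn^2$
basic messages in expectation.
\end{theorem}

\begin{proof}
Let $L=\lfloor1/(48\eps)\rfloor-1\ge19$ and $d=\lfloor n/8\rfloor$. Let $N$ be
the largest even integer with $(L+1)N\le n/2$. For large $n$ we have
\[
N\ge\sqrt n,\qquad L\le N^{1/100},\qquad LN=\Theta(n),\qquad T\le dL/4.
\]
Run the algorithm on $\mathcal I(\sigma)$ for uniform $\sigma$, and let $\mu$
be its expected message complexity.

\emph{The guess is good.} The expected number $\kappa$ of mixed components is
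at least $N/4$. On every input the algorithm fails with probability at most
$1/3$. When it succeeds, Lemma~\ref{instance} shows that at most $\eps(L+1)N$
components are wrong. Consider the sum, over all $x$, of $g(x)$ times the sign
of $x$. A mixed component contributes $-2$ if it is wrong and $2$ otherwise.
Every other component contributes $0$. So the advantage of $g$ is at least
\[
\frac{2\kappa-4\bigl(\kappa/3+\eps(L+1)N\bigr)}{N}
\ge\frac16-4\eps(L+1)\ge\frac1{12}.
\]

\emph{Placement.} Put the heads and the links of odd layers on one arc of the
ring, and give them \emph{level} $0$. On each side of this arc put $2d$
fillers, with levels $1,\dots,2d$ in order of distance. All remaining agents
have level $2d+1$. Alice knows the inputs at levels at most $2d$, and Bob knows
those at levels at least $1$.

\emph{Simulation.} Choose $u$ uniformly in $\{0,\dots,d-1\}$. Make $u$ and all
coins of the algorithm public. Alice simulates levels at most $u+d$ and reports
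the messages sent from level $u$ to level $u+1$. Bob simulates levels at least
$u+1$ and reports the messages sent from level $u+d+1$ to level $u+d$. Each
player thus reports exactly the messages that enter the region of the other.

Information moves by at most one level per time unit. So a player who has the
other's reports up to time $\theta$ can compute his or her own reports up to
time $\theta+d$. Alice begins, and round $t$ carries the speaker's new reports
up to time $\min(td,T)$. Once Bob has reported up to time $T$, Alice knows the
outputs of the heads and sends $g$. We add an empty first round if Bob holds
$\sigma_L$. The number of rounds is $r\le T/d+4\le L/2$.

Each ring message is reported with probability at most $1/d$ over the choice of
$u$. A report gives its link, time and contents, and takes $O(\log n)$ bits per
basic message. So a prefix-free encoding of the transcript has expected length
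$O(\mu\log n/n+N+L)$.

For fixed public randomness the protocol is deterministic, and $H(M)$ is at
most the expected length of the transcript. Apply Theorem~\ref{chase} and
average over the public randomness:
\[
\frac1{12}\le O\!\left(\frac{LN+\mu\log n/n}{LN\ln N}\right)
=O\!\left(\frac1{\log n}+\frac{\mu}{n^2}\right).
\]
All constants are absolute, so $\mu\ge cn^2$ for large $n$.
\end{proof}

In particular, an exact algorithm with $o(n^2)$ messages needs time
$\Omega(n^{1+1/200})$.

\section{Algorithms on the two sides of the threshold}\label{alg}

Both algorithms begin by electing a leader, in $O(n)$ time and with
$O(n\log n)$ messages~\cite{HS}. They then use \emph{trips}, in which one
message goes around the ring and is updated by each agent.

Let $\Delta=2^h=\Theta(1/\eps)$ be a power of two, with a sufficiently large
constant, and let $\delta=1/\Delta$. The positive entries of $Q$ form the edge
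set $E$ of a bipartite graph on agents and colors. Each entry is rounded down
to a power of $1+\delta$, its \emph{weight} $w_e$. The exponent takes
$O(\log\Delta+\log\log4p)$ bits in a self-delimiting code, so $p$ need not be
known.

\subsection{Linear time}

{\bf Algorithm {\tt Gather}.} In one trip, the message keeps the $(\Delta+1)m$
heaviest edges seen so far, with their endpoints and weights. The leader
computes an optimal Balanced Coloring for these edges alone and announces it in
a second trip. This takes $O(n)$ time and
\begin{equation}\label{gathercost}
O\!\left(\frac{mn}{\eps}\cdot\frac{\log(m/\eps)+\log\log4p}{\log n}\right)
\end{equation}
basic messages.

\subsection{Subquadratic message complexity}

Here $m=n$. The algorithm builds a matching without sending any names after the
election. It combines known tools: the extragradient method~\cite{Ne}, rounding
along paths and cycles~\cite{F}, and minimum random labels~\cite{Br}. Our
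objective allows an error proportional to the total weight of the contested
edges, and this is why $O(1/\eps)$ trips suffice.

\medskip\noindent{\bf Algorithm {\tt Local-Balance}}

\medskip\noindent{\bf Phase 1.}
Each vertex marks its $\Delta$ heaviest edges, or all of them if it has fewer.
Let $E_1$ be the set of edges marked at both ends. Let $\tau_v$ be the second
largest weight at $v$ in $E_1$, or $0$ if there is none. Every edge
$e=uv\in E_1$ with $w_e>\tau_u+\tau_v$ is \emph{fixed}: it enters the matching,
and its endpoints are deleted. Let $E_2$ be what remains of $E_1$.

\medskip\noindent{\bf Phase 2.}
Let $P_A$ be the set of nonnegative vectors on $E_2$ whose sum at each agent is
at most $1$. Define $P_C$ in the same way for colors. Let $\Pi$ be the
projection onto $P_A\times P_C\times[0,1]^{E_2}$ in the norm given by
\[
\|(x,y,z)\|^2=\sum_ew_e(x_e^2+y_e^2+z_e^2).
\]
Put $F(x,y,z)=(-z,\,z-1,\,x-y)$. Starting from $\xi_1=0$, compute
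\[
\eta_t=\Pi\bigl(\xi_t-\tfrac12F(\xi_t)\bigr),\qquad
\xi_{t+1}=\Pi\bigl(\xi_t-\tfrac12F(\eta_t)\bigr)\qquad(t=1,\dots,\Delta).
\]
Let $(\bar x,\bar y,\bar z)$ be the average of the $\eta_t$. Give edge $e$ the
value $\min(\bar x_e,\bar y_e)$, rounded down to a multiple of $2^{-h}$.

\medskip\noindent{\bf Phase 3.}
There are stages $i=h,h-1,\dots,1$. In stage $i$, an edge is \emph{odd} if its
value is an odd multiple of $2^{-i}$. Each vertex pairs up its odd edges as
\emph{partners}, leaving at most one unpaired. Partners meet alternately at
agents and at colors, so they form paths and even cycles.

Each odd edge draws a label in $[\Delta^3]$ and a coin in $\{-1,+1\}$,
uniformly and independently. It then finds an edge of least label within
$\ell_i=\lceil\Delta2^{-i/2}\rceil$ partner steps, breaking ties by a fixed
rule. Its \emph{vote} is the coin of that edge, negated if the distance is odd.
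An odd edge gains $2^{-i}$ if it votes $+1$ and all its partners vote $-1$.
Otherwise it loses $2^{-i}$.

After stage $1$, the edges of value $1$ enter the matching. Two trips with an
$n$-bit vector identify the unmatched colors and hand them to the unmatched
agents.

\begin{lemma}\label{complexity}
{\tt Local-Balance} can be run in time $O(n/\eps)$ with
$(2/\eps)^{O(1/\eps)}\,n^2\log\log(4p)/\log n$ basic messages.
\end{lemma}

\begin{proof}
Every message has one field per color, in a fixed order. One trip computes the
$\Delta$ largest exponents of each color, with multiplicity. In a second trip,
an agent whose exponent is still in the list removes one copy and records that
the color has marked its edge.

The rest of the matching computation consists of \emph{steps}, in which each
edge reads the states of the edges that share an endpoint with it. The
projection $\Pi$ splits into one problem for each agent, each color and each
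edge. So Phase~2 takes $O(\Delta)$ steps. Phase~3 takes
$\sum_iO(\ell_i)=O(\Delta)$ steps. The steps use no identifiers, only an order
on the edges at each vertex. We use color order at an agent and ring order at a
color.

Each agent simulates its own edges. To avoid sending real numbers, represent
the state of an edge by its \emph{view}. Initially this is its exponent and its
random choices for all stages. After a step, it is the ordered lists of
previous views at the two endpoints, with the position of the edge in each
list. The view determines the state. Degrees are at most $\Delta$, so a view
never exceeds $\Delta^{O(\Delta)}\log\log4p$ bits.

A step takes two trips. The first collects the at most $\Delta$ views at each
color, and the second distributes them. There are $O(\Delta)$ trips in all, and
each message has $n\Delta^{O(\Delta)}\log\log4p$ bits.
\end{proof}

\section{Approximation factor of the two algorithms}\label{approx}

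Let $\OPT_w\le\OPT$ be the optimal cost under the rounded weights. The true
cost of a coloring is at most $1+\delta$ times its rounded cost. It therefore
suffices to obtain rounded cost $(1+O(\delta))\OPT_w$. The rounded cost of a
coloring is $w(E)$ minus the weight of the edges that it uses.

\begin{theorem}\label{gather}
For all $m\ge n$ and $0<\eps\le1$, {\tt Gather} deterministically finds a
$(1+\eps)$-approximation in time $O(n)$, with message
complexity~\eqref{gathercost}.
\end{theorem}

\begin{proof}
If no edge is discarded, the coloring is optimal for $w$. Otherwise let
$\theta$ be the largest discarded weight. A coloring uses at most $m$ edges, so
it leaves at least $\Delta m$ retained edges unused. Hence
$\OPT_w\ge\Delta m\theta$. Ignoring the discarded edges lowers the used weight
of any coloring by at most $m\theta\le\delta\,\OPT_w$.
\end{proof}

We turn to {\tt Local-Balance}. Since $m=n$, every matching extends to a
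Balanced Coloring. So $\OPT_w=w(E)-\nu(E)$, where $\nu$ denotes the maximum
weight of a matching.

\begin{lemma}\label{phaseone}
The weight of the fixed edges plus $\nu(E_2)$ is at least
$\nu(E)-2\delta\,\OPT_w$. Moreover $w(E_2)\le4\,\OPT_w$.
\end{lemma}

\begin{proof}
Fix a maximum weight matching of $E$. Let $c_v$ be the total weight of the
edges at $v$ outside this matching, so that $\sum_vc_v=2\,\OPT_w$. If the
matching edge at $v$ is not marked by $v$, it weighs at most $\delta c_v$.
Hence $\nu(E_1)\ge\nu(E)-2\delta\,\OPT_w$.

A fixed edge is the unique heaviest edge of $E_1$ at both ends. It outweighs
the at most two edges that it would displace from a matching, taken together.
So it belongs to every maximum weight matching of $E_1$, which proves the first
claim.

Choose one heaviest edge of $E_1$ at each vertex $v$. The other edges of $E_1$
at $v$ weigh at most $c_v$ in total, and in particular $\tau_v\le c_v$. Thus
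the edges not chosen at both ends weigh at most $2\,\OPT_w$. The edges of $E_2$
chosen at both ends form a matching and are not fixed. They weigh at most
$\sum_v\tau_v\le2\,\OPT_w$.
\end{proof}

\begin{lemma}\label{phasetwo}
Phase~2 produces a fractional matching of weight at least
$\nu(E_2)-4\delta\,w(E_2)$.
\end{lemma}

\begin{proof}
We use the Euclidean case of Nemirovski's theorem~\cite{Ne}. Let $\Psi$ be a
concave-convex function on a product of compact convex sets of diameter $R$.
Let $F$ be its gradient, with the sign reversed in the maximizing variables,
and suppose that $F$ is $\Lambda$-Lipschitz. After $k$ extragradient iterations
with step $\gamma\le1/(\sqrt2\Lambda)$, the average of the intermediate points
has duality gap at most $R^2/(2\gamma k)$.

Take $\Psi(x,y,z)=\sum_ew_e\bigl(z_ex_e+(1-z_e)y_e\bigr)$, maximized over
$(x,y)$ and minimized over $z$. In our weighted inner product its field is the
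map $F$ of Phase~2. We have $\Lambda=\sqrt2$, $\gamma=1/2$, $k=\Delta$ and
$R^2\le3w(E_2)$. Therefore
\[
\max_{x,y}\Psi(x,y,\bar z)-\min_z\Psi(\bar x,\bar y,z)\le3\delta\,w(E_2).
\]
Taking $x=y$ to be a maximum weight matching shows that the maximum is at least
$\nu(E_2)$. The minimum equals $\sum_ew_e\min(\bar x_e,\bar y_e)$, and the
vector of these minima lies in $P_A\cap P_C$. Rounding down loses at most
$\delta\,w(E_2)$ more.
\end{proof}

\begin{lemma}\label{phasethree}
Phase~3 produces a matching and loses weight $O(\delta)\,w(E_2)$ in
expectation.
\end{lemma}

\begin{proof}
After stage $i$ all values are nonnegative multiples of $2^{-i+1}$. Two
partners never both gain, so their sum does not increase. If a vertex has an
unpaired odd edge, its total is an odd multiple of $2^{-i}$, and hence at most
$1-2^{-i}$. So all totals stay at most $1$, and the final values describe a
matching.

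Fix an odd edge $e$ of stage $i$ and consider the edges within $\ell_i+1$
partner steps of it. Suppose that their labels are distinct and that the least
one lies within $\ell_i-1$ steps. Then $e$ and its partners use the same coin,
and the partners vote opposite to $e$. The coin is fair, so the expected change
of $e$ is zero.

Two of these labels coincide with probability
$O(\ell_i^2/\Delta^3)=O(1/\ell_i)$. At most four of the edges are at distance
$\ell_i$ or $\ell_i+1$. If there is one, the neighborhood has more than
$\ell_i$ edges. So the supposition fails with probability $O(1/\ell_i)$. The
expected loss in stage $i$ is thus
$O(2^{-i}/\ell_i)\,w(E_2)=O(\delta2^{-i/2})\,w(E_2)$, and we sum over $i$.
\end{proof}

\begin{theorem}\label{local}
For $m=n$ and $0<\eps\le1$, the randomized algorithm {\tt Local-Balance} finds
a $(1+\eps)$-approximation in time $O(n/\eps)$, with
$(2/\eps)^{O(1/\eps)}\,n^2\log\log(4p)/\log n$ basic messages.
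\end{theorem}

\begin{proof}
The output is always a Balanced Coloring. By
Lemmas~\ref{phaseone}--\ref{phasethree}, its rounded cost exceeds $\OPT_w$ by
$O(\delta)\OPT_w$ in expectation. The excess is nonnegative, so with
probability at least $2/3$ it is at most three times this bound.
Lemma~\ref{complexity} gives the time and message complexity.
\end{proof}

Theorems~\ref{main}, \ref{gather} and~\ref{local} together locate the
threshold.

\begin{corollary}
There is an absolute constant $C$ such that the following holds for $m=n$,
$p\le n^{O(1)}$ and every fixed $0<\eps\le10^{-3}$. The randomized message
complexity of $(1+\eps)$-approximation in time $T$ is $\Theta(n^2)$ if
$Cn\le T\le n/(2000\eps)$, and it is $o(n^2)$ if $T\ge Cn/\eps$. The constants
in the message upper bounds depend on $\eps$.
\end{corollary}

\section{Conclusion}

With as many colors as agents and polynomially many items, the $O(mn)$ messages
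spent in~\cite{DLM} are enough for any fixed ratio $1+\eps$ in linear time. For
small $\eps$ they are also necessary, and they remain necessary until the time
allowed reaches order $n/\eps$.

Two questions are left open. When $m/n$ is unbounded, our bounds for fast
algorithms are $\Omega(n^2)$ and~\eqref{gathercost}, and they do not meet. Also,
the message bound of {\tt Local-Balance} is exponential in $1/\eps$. So we have
not shown that the time threshold is tight when $\eps$ is polynomially small in
$n$.

\end{document}
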